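# Hard Spheres in a Box: Disconnected Configuration Spaces at Arbitrarily Low Density

Claude

*Autonomous unpublished manuscript*

*Cubes of dimension $d\ge4$, and square prisms of irrational height in dimension 3*

**Abstract.** Let $B$ be a cube of dimension $d\ge4$, or a three-dimensional box with a square base and an irrational ratio of height to side. For a sequence of diameters $\epsilon\to0$, we construct collectively jammed packings of only $O(\epsilon^{-d+1/5})$ equal balls with centers in $B$. For diameters slightly below these values, the hard sphere configuration space is disconnected at every density from $O(\epsilon^{1/5})$ up to any fixed value below close packing. The Metropolis algorithm with sufficiently small steps is then not ergodic. The planar case and the three-dimensional cube are not covered.

## 1. The problem of hard spheres

Let $B\subset\mathbb R^d$ be a box. The configurations of $N$ hard balls of diameter $\epsilon$ with centers in $B$ form the set
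$$\mathcal O_{N,\epsilon}=\{X\in B^N:\ |x_i-x_j|>\epsilon\ \text{ for } i\ne j\}.$$
We call $N\epsilon^d$ the density, and write $\mu$ for the uniform probability on $\mathcal O_{N,\epsilon}$.

One step of the Metropolis algorithm picks a ball at random and proposes a displacement which is uniform in $B(0,h)$. The move is accepted when the result lies in $\mathcal O_{N,\epsilon}$. Let $t_h$ be the kernel of this chain and $T_h$ its operator on $L^2(\mu)$.

Diaconis, Lebeau and Michel [6, 11] proved that, for a cube, $\mathcal O_{N,\epsilon}$ is connected and Lipschitz when $N\epsilon\le\alpha$. They deduced that, for small $h$, the eigenvalue $1$ of $T_h$ is simple and the chain converges exponentially fast from every starting point. Their hypothesis forces the density to vanish like $\epsilon^{d-1}$, whereas statistical physics works at fixed density.

**Question.** Is there $c>0$ such that $\mathcal O_{N,\epsilon}$ is connected whenever $N\epsilon^d\le c$?

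Diaconis [5] drew attention to the topology of these spaces. Baryshnikov, Bubenik and Kahle [1] asked whether any container has this property. The closest earlier results are the following.

- Böröczky [2] built sparse disk packings in which no single disk can move, and Kahle [10] fitted them into a square. These packings are only *locally* jammed. Such constructions admit collective escape motions [9], so they do not show disconnectedness.
- A round container can hold a jammed shell against its wall [13]. This uses the curvature of the wall.
- Dennis and Corwin [4] gave sparse periodic packings of balls of *different* sizes, and checked their jamming by linear programming.
- Chains with non-local moves mix rapidly at small positive density; see [8] and its references. This gives no information on connectedness.

We show that the answer is negative for the boxes below. We know of no earlier example with equal balls and flat walls.

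## 2. Main results

Throughout, we assume one of the following:

- **(A)** $d\ge4$ and $B=[-1,1]^d$;
- **(B)** $d=3$ and $B=[-1,1]^2\times[-\gamma,\gamma]$, with $\gamma>0$ irrational.

A *packing of diameter $\epsilon$* is a point of $B^N$ whose mutual distances are all at least $\epsilon$. It is *collectively jammed* if it is isolated among such packings.

**Theorem 1.** Assume (A) or (B). There are a constant $C$, an infinite set $\mathcal N$ of integers, and diameters $\epsilon_n\sim2/n$ for $n\in\mathcal N$, with the following property. For every $n\in\mathcal N$, the box $B$ contains a collectively jammed packing of diameter $\epsilon_n$ with
$$N_n\le Cn^{d-1/5}$$
balls, all centered within $Cn^{-1/5}$ of $\partial B$. In case (A), $\mathcal N$ contains every large integer.

Let $\varphi_d$ be the largest number of centers per unit volume in a packing of $\mathbb R^d$ by balls of diameter $1$.

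**Theorem 2.** Assume (A) or (B), and fix $0<\varphi<\varphi_d$. For every large $n\in\mathcal N$ there are $\epsilon_n'<\epsilon_n$ and $h_n>0$ such that the following hold whenever
$$\epsilon_n'<\epsilon<\epsilon_n,\qquad N_n\le N\le\varphi\,|B|\,\epsilon_n^{-d}.$$

i) $\mathcal O_{N,\epsilon}$ is the disjoint union of two relatively open sets of positive measure, both invariant under relabeling of the balls.

ii) For $0<h\le h_n$, the Metropolis chain never passes from one set to the other. Hence $1$ is a multiple eigenvalue of $T_h$, and for every $k\ge0$,
$$\sup_X\|t_h^k(X,\cdot)-\mu\|_{TV}\ge\tfrac12 .$$

Given $N$, take the largest $n$ with $Cn^{d-1/5}\le N$. This gives the following statement.

**Corollary.** In the cube of dimension $d\ge4$, for every large $N$ there is $\epsilon\le C'N^{-5/(5d-1)}$ such that $\mathcal O_{N,\epsilon}$ is disconnected. In case (B) the same holds for infinitely many $N$. In both cases $N\epsilon^d\to0$.

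**Remark.** The convergence theorem of [6] therefore cannot be extended, in these boxes, to a range $N\epsilon^d\le c$. We give no lower bound for $\epsilon_n-\epsilon_n'$, for $h_n$, or for the measure of the trapped set. Our results say nothing about large steps or typical starting points.

The packing consists of two thin slabs along two adjacent faces. It is made of straight lines of balls which are slightly too short to span the box, each resting against one of its two end walls. Neighboring lines resting against opposite walls can come slightly closer to each other, as balls do in buckled monolayers [7]. The cross-section is thus a planar packing with two contact distances and one binary choice at each site.

We use these choices to make the free surface of each slab strictly convex. Compression along that surface then holds the slab against the wall. The use of a convex chain of balls goes back to Böröczky [2].

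Sections 3 and 4 reduce the theorems to a planar proposition, which is proved in Sections 5 to 7.

## 3. Basic properties of blocked frameworks

A *framework* in a box $\Lambda=\prod_k[0,L_k]$ is a finite graph together with a point $p_a\in\Lambda$ for each vertex $a$.

**Definition.** A family of vectors $(v_a)$ is *admissible* if

- $(p_a-p_b)\cdot(v_a-v_b)\ge0$ for every edge $ab$;
- $v_a^k\ge0$ when $p_a^k=0$, and $v_a^k\le0$ when $p_a^k=L_k$.

The framework is *blocked* if only the zero family is admissible.

This is first-order rigidity for struts, and the next lemma is classical [3, 12].

**Lemma 1.** If a packing of diameter $\epsilon$ carries a blocked framework whose edges all have length $\epsilon$, then it is collectively jammed.

*Proof.* Suppose that packings $P^k\ne P$ of diameter $\epsilon$ converge to $P$. Any limit point of $(P^k-P)/|P^k-P|$ is admissible and nonzero. ∎

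Given a coloring $\chi$ of the vertices by $0$ and $1$, call an edge *mixed* if its ends have different colors.

**Lemma 2 (lifting).** Let $(G,p)$ be blocked in $\Lambda$, and suppose that every vertex lies on a mixed edge. Let $0=z_0<\dots<z_J$ and $\tau>0$. Place the vertex $(a,l)$ of the product of $G$ with the path $\{0,\dots,J\}$ at
$$\big(p_a,\ z_l+\tau\chi(a)\big).$$
The resulting framework is blocked in $\Lambda\times[0,z_J+\tau]$.

*Proof.* Let $(v_{a,l},\zeta_{a,l})$ be admissible. The edges of the path show that $\zeta_{a,l}$ is nondecreasing in $l$. The two new walls then give $\zeta_{a,l}\ge0$ if $\chi(a)=0$, and $\zeta_{a,l}\le0$ if $\chi(a)=1$. For every edge $ab$ of $G$, it follows that
$$(p_a-p_b)\cdot(v_{a,l}-v_{b,l})\ \ge\ -\tau\big(\chi(a)-\chi(b)\big)(\zeta_{a,l}-\zeta_{b,l})\ \ge\ 0 .$$
So $v_{\cdot,l}$ is admissible for $(G,p)$, and it vanishes. The same inequality now forces $\zeta_{a,l}=\zeta_{b,l}=0$ on every mixed edge. ∎

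The lifting adds $\tau^2$ to the squared length of each mixed edge and leaves the other edges of $G$ unchanged.

For $K<n$, consider the following sets with their nearest neighbor edges:
$$\Gamma=\{(i,j)\in\{0,\dots,n\}^2:\ \min(i,j)\le K\},\qquad G=\Gamma\setminus\{(0,0)\}.$$

**Proposition.** For every large $n$ there are $K=O(n^{4/5})$ and a coloring of $G$, with every vertex on a mixed edge, such that the following holds. For each $0<\delta\le9n^{-2}$ there is a blocked framework $(G,p)$ in a square $[0,\ell(\delta)]^2$, whose mixed edges have length $1-\delta$ and whose other edges have length $1$. Moreover,
$$|p_{ij}-(i,j)|\le\tfrac1{10},\qquad n-\tfrac1{10}\le\ell(\delta)\le n,$$
and $\ell$ is continuous on $[0,9n^{-2}]$ if we set $\ell(0)=n$.

## 4. Proof of the theorems

### Proof of Theorem 1

**Case (B).** By continued fractions, infinitely many $n$ satisfy $0<\gamma n-\lfloor\gamma n\rfloor<1/n$. For such a large $n$, the function
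$$\delta\longmapsto\gamma\ell(\delta)-\lfloor\gamma n\rfloor-\sqrt{2\delta-\delta^2}$$
is positive at $0$ and negative at $n^{-2}$. Let $\delta$ be a zero. Apply Lemma 2 with $z_l=l$, $J=\lfloor\gamma n\rfloor$ and $\tau=\sqrt{2\delta-\delta^2}$. We obtain a blocked framework in $[0,\ell]^2\times[0,\gamma\ell]$ with all edges of length $1$.

**Case (A).** Here the last $d-3$ dimensions replace the irrationality of $\gamma$. For $0\le\delta\le9n^{-2}$, define positive numbers $\rho,\tau,L$ by
$$\rho^2+(d-3)\tau^2=1,\qquad L=\rho\,\ell(\delta)=n-2+\tau .$$
The solution $\tau$ is unique, and is a continuous increasing function of $\ell$. We have $1-\rho\le3/n$, and hence $\tau=o(1)$.

Let $M$ be the least integer such that
$$\eta(\delta)=\tau-1+M(1-\rho)$$
is positive at $\delta=0$. Then $M\le n/2+1$, and $\eta(\delta)\le\eta(0)\le3/n$ because $\ell(\delta)\le n$. At $\delta=9n^{-2}$ we have $\rho\sqrt{2\delta-\delta^2}>4/n$. So there is $\delta\in\,]0,9n^{-2}[$ with
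$$\eta(\delta)=\rho\sqrt{2\delta-\delta^2}.$$

Scale the planar framework by $\rho$. Lift it with shift $\eta$ along a path made of $M$ steps of length $\rho$, followed by $n-1-M$ steps of length $1$. The new side has length
$$n-1-M(1-\rho)+\eta=L,$$
and all edges coming from $G$ now have length $\rho$.

Next, color the vertex $(i,j,l)$ by $i+j+\min(l,M)$ modulo $2$. The mixed edges are exactly those of length $\rho$. Lift $d-3$ more times with this same coloring, each time with shift $\tau$ and $n-2$ unit steps. We obtain a blocked framework in $[0,L]^d$ with all edges of length $1$.

**Conclusion.** In both cases, each point lies within $1/10+o(1)$ of its site in an orthogonal grid with steps $1-o(1)$. Non-adjacent vertices are therefore at distance at least $\sqrt2-1/5-o(1)>1$. So the points form a packing of diameter $1$, which is collectively jammed by Lemma 1. It has $O(Kn^{d-1})$ points, all within $K+1$ of two faces. Rescaling to $B$ proves the theorem. ∎

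### Proof of Theorem 2

Let $P=(p_a)$ be the packing of Theorem 1, and write $\|Y-P\|=\max_a|y_a-p_a|$. Choose $0<r<\epsilon_n/4$ such that $P$ is the only packing $Y$ of diameter $\epsilon_n$ with $\|Y-P\|\le2r$. On the compact set
$$\{Y\in B^{N_n}:\ r\le\|Y-P\|\le2r\},$$
the smallest mutual distance has a maximum $\epsilon_n'<\epsilon_n$. This compactness step is indicated in [10].

Let $U$ be the set of $X\in\mathcal O_{N,\epsilon}$ having a center in each of the disjoint open balls $B(p_a,r)$. It is relatively open and invariant under relabeling.

Suppose that $X\in U$, $X'\in\mathcal O_{N,\epsilon}$ and $\|X'-X\|\le r$. The corresponding centers of $X'$ form a configuration $Y$ with $\|Y-P\|<2r$ and mutual distances greater than $\epsilon_n'$. Hence $\|Y-P\|<r$, and $X'\in U$. So $U$ is also relatively closed, and no step of size $h\le h_n:=r$ leaves or enters it.

It remains to see that $U$ and its complement are nonempty. Fix a closed box $B'$ in the interior of $B$ with $\varphi_d|B'|>\varphi|B|$. For large $n$, it contains $N$ points at mutual distances at least $\epsilon_n$, and its distance to $P$ exceeds $\epsilon_n$. These $N$ points give a configuration outside $U$. Any $N-N_n$ of them, together with $P$, give a configuration in $U$.

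Both sets are relatively open, so both have positive measure. Finally $T_h1_U=1_U$, and one of the two sets has measure at most $1/2$. This proves ii). ∎

## 5. A counting lemma

From now on,
$$q=\lfloor n^{1/5}\rfloor,\qquad k=q^4,\qquad m=101q^2 .$$
Thus $n\sim q^5$ and $\delta=O(q^{-10})$. All $O$ and $o$ symbols refer to $n\to\infty$, uniformly in $\delta$ and in the indices.

The sag of the free surface will be a sum of squares of slowly increasing integers. We need this sum to be strictly concave.

**Lemma 3.** For large $n$ there are integers $c_r(t)$, for $1\le r\le2k$ and $0\le t\le n$, such that
$$1\le c_r(0)\le m,\qquad c_r(t+1)-c_r(t)\in\{0,1\},\qquad c_r(t)=O(q^{7/2}),$$
and such that $g_t=\sum_r\big(c_r(t+1)^2-c_r(t)^2\big)$ satisfies
$$g_t\asymp q^6,\qquad g_{t-1}-g_t\ge q .$$

*Proof.* Take $k$ counters equal to $1$, and increase them by one unit in cyclic order. Let $\Phi(x)$ be the sum of their squares after $x$ increments. Then
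$$\Phi(x+1)-\Phi(x)=2\lfloor x/k\rfloor+3,\qquad \Phi(x)\ge x^2/k .$$
We use two such families, and put $F(x,y)=\Phi(x+20qk+y)+\Phi(x-y)$. For integers $x\ge k$ and $0\le y<k/2$,
$$F(x+1,0)-F(x,0)=4\lfloor x/k\rfloor+40q+6,\tag{1}$$
$$F(x,y+1)-F(x,y)\in\{40q,\ 40q+2\}.\tag{2}$$

Define a target sequence by
$$S_0=F(100q^2k,0),\qquad S_{t+1}-S_t=100q(2n-t).$$
Let $x_t$ be the largest integer with $F(x_t,0)\le S_t$. Since $S_n\sim150q^{11}$, we have $100q^2\le x_t/k\le9q^{7/2}$. In this range, (1) lies between $400q^2$ and $40q^{7/2}$. Therefore
$$2q^{5/2}\le x_{t+1}-x_t\le(\tfrac12+o(1))k .$$
By (2), there are integers $0\le y_t\le q^{5/2}$, with $y_0=0$, such that
$$0\le S_t-F(x_t,y_t)<40q+2 .$$

Let the $c_r(t)$ be the counters of the two families after $x_t+20qk+y_t$ and $x_t-y_t$ increments respectively. From $t$ to $t+1$, each of these two numbers increases by an amount between $0$ and $k$. So each counter increases by $0$ or $1$, and the bounds on $c_r$ follow. Finally,
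$$g_t=100q(2n-t)+O(q),\qquad g_{t-1}-g_t\ge100q-2(40q+2)\ge q .\qquad ∎$$

## 6. Construction of the planar framework

We work on $\Gamma$, and remove $(0,0)$ at the very end. The construction is symmetric under $(i,j)\mapsto(j,i)$.

Write $[i,j]$ for the horizontal edge from $(i,j)$ to $(i+1,j)$. The vertical edge from $(i,l)$ to $(i,l+1)$ is the mirror image of $[l,i]$. We say that it has *level* $l$ in column $i$. Row $j$ is *long* if $j\le K$, and *short* otherwise.

### The coloring

Put
$$R=2\Big(2+2k+\frac{m(m+1)}2\Big),\qquad K=2R=O(q^4),\qquad I=K+m .$$
Group the long rows into *bands*. Band $0$ is row $0$, and band $r$ consists of rows $2r-1$ and $2r$, for $1\le r\le R$. Band $R$ is the *top band*.

The odd bands are of three kinds. Bands $1$ and $R-1$ are *idle*. Among the others, $m(m+1)/2$ are *ramp bands*. The remaining $2k$ are *counter bands*, and we re-index the sequences of Lemma 3 by them.

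The *interfaces* of an odd band $r$ are the levels $2r-2$ and $2r$. Every even level below $K$ is an interface of exactly one odd band. For $0\le l<K$, set $\beta_l=1$ if $l$ is odd, and set
$$(\beta_{2r-2},\beta_{2r})=\begin{cases}(0,0)&\text{for a ramp band } r,\\ (1,0)&\text{for any other odd band } r.\end{cases}$$

For each $K\le i<n$ we declare certain bands *active*.

- If $K\le i<I$, exactly $I-i$ ramp bands are active, each ramp band being used once. In addition, each counter band $r$ is active for $c_r(0)-1$ of these values of $i$.
- If $i=I$, all bands except the top band are active.
- If $i=I+1+t$ with $t\ge0$, the counter bands with $c_r(t+1)>c_r(t)$ are active.

On a long row, put $s_{ij}=\beta_i$ for $i<K$. For $i\ge K$, put $s_{ij}=1$ if the band of row $j$ is active at $i$, and $s_{ij}=0$ otherwise. Define
$$\chi(i,j)=\sum_{l<j}\beta_l+\sum_{i'<i}s_{i'j}\pmod2\qquad(j\le K).$$
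This is symmetric on $\{0,\dots,K\}^2$, so it extends symmetrically to $\Gamma$. On long rows, $s_{ij}$ is the indicator that $[i,j]$ is mixed. We use the same notation on short rows.

Between columns $i$ and $i+1$, the vertical edge of level $l<K$ changes type exactly when $s_{il}\ne s_{i,l+1}$. So level $0$ and the odd levels below $K$ are always mixed. Hence every vertex of $G$ lies on a mixed edge of $G$.

For $i\ne I$, an active ramp band changes its interfaces from $(0,0)$ to $(1,1)$, and an active counter band exchanges $(1,0)$ and $(0,1)$. At $i=I$, only level $K-2$ changes, from $0$ to $1$. Consequently the numbers
$$D_{ij}=\sum_{l<j}(s_{l,i+1}-s_{li})\qquad(K\le i<n,\ j\le K)$$
are as follows.

| Range of $i$ | $D_{iK}$ | $D_{ij}$ |
|---|---|---|
| $K\le i<I$ | $2(I-i)$ | $O(q^2)$ |
| $i=I$ | $1$ | $O(1)$ |
| $i>I$ | $0$ | $O(1)$, and $0$ on even bands |

### The positions

We look for points $p_{ij}=(i+u_{ij},\ j+u_{ji})$. Put
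$$\theta_{ij}=u_{j,i+1}-u_{ji}.$$
This is the rise of the edge $[i,j]$. By symmetry, $\theta_{li}$ is the horizontal component of the vertical edge of level $l$ in column $i$.

All edges have the required lengths if, for every horizontal edge,
$$u_{i+1,j}-u_{ij}=-\delta s_{ij}-Q_{s_{ij}}(\theta_{ij}),\qquad Q_s(\theta)=1-\delta s-\sqrt{(1-\delta s)^2-\theta^2}.\tag{3}$$
For $\theta^2\le\delta$ we have $Q_s(\theta)=\theta^2/2+O(\delta\theta^2)$ and $Q_s'(\theta)=O(|\theta|)$.

The rows of the even bands other than the top band are called *right rows*. All other rows, including the short ones, are *left rows*. We impose
$$u_{0j}=0\ \text{ on left rows},\qquad u_{nj}=u_{nK}\ \text{ on right rows},\tag{4}$$
and set $\ell=n+u_{nK}$.

**Lemma 4.** The system (3), (4) has a solution $u=O(q^4\delta)$ which is continuous in $\delta$. We have $\ell\le n$, all points lie in $[0,\ell]^2$, and both rows of the top band touch both side walls. Moreover:

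a) For $l<K$ we have $\theta_{li}=O(q^{7/2}\delta)$, and $|\theta_{li}|\le2\delta$ if $i\le K$. The number $\theta_{li}$ is zero for odd $l$, negative at lower interfaces, and positive at upper interfaces. The only exception is that $\theta_{K-2,i}=0$ for $i\le I$.

b) For $K\le i<n$ and $j\le K$, we have $\theta_{ij}=-\delta D_{ij}+o(\delta)$. The two rows of the top band are translates of each other.

c) For $i=I+1+t<n$ with $t\ge0$, we have $\theta_{iK}=-\delta^2(g_t+O(1))$, and $\theta_{ij}=O(q^6\delta^2)$ on every even band.

*Proof.* **First order.** If $Q$ is omitted, the solution is $\delta w$, where
$$w_{ij}=1_{\{j\text{ is a right row}\}}-\sum_{i'<i}s_{i'j}=O(q^4).$$
Indeed, a right row has exactly one more mixed edge than row $K$.

For an odd band $r$, let $\lambda_r(i)$ be $1$ plus the number of indices $i'<i$, $i'\ne I$, at which it is active. Then $\lambda_r=O(q^{7/2})$, and $\lambda_r(I+1+t)=c_r(t)$ for a counter band.

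For $l<K$, the first-order value of $\theta_{li}$ is $0$ at odd levels. It is $-\delta\lambda_r(i)$ and $+\delta\lambda_r(i)$ at the lower and upper interfaces of band $r$, except at level $K-2$, where it is $\delta1_{i>I}$. For $i\ge K$, the first-order value of $\theta_{ij}$ is $-\delta D_{ij}$.

**Existence.** Write $u=\delta w+e$. Given $e$, compute $\theta$, and solve $e'_{i+1,j}-e'_{ij}=-Q_{s_{ij}}(\theta_{ij})$ under the conditions (4). Each entry of $e'$ is a signed sum of at most $2n$ values of $Q$.

On the ball $\|e\|_\infty\le q^{7/2}\delta$, every $\theta$ is $O(q^{7/2}\delta)$. Hence
$$\|e'\|_\infty=O(q^{12}\delta^2)=O(q^2\delta),$$
and the map $e\mapsto e'$ has Lipschitz constant $O(q^{17/2}\delta)=o(1)$. It has a unique fixed point in the ball, which depends continuously on $\delta$.

**Improved bounds.** On long rows we now have $\theta_{ij}=O(q^2\delta)$. Summing the values of $Q$ gives $e=O(q^9\delta^2)=o(\delta)$ on those rows. So for $l<K$, each $\theta_{li}$ equals its first-order value up to $o(\delta)$.

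For $i\ge K$, columns $i$ and $i+1$ both start on the bottom wall. Summing (3) along them gives
$$\theta_{ij}=-\delta D_{ij}-\sum_{l<j}E_{il},\qquad E_{il}=Q_{s_{l,i+1}}(\theta_{l,i+1})-Q_{s_{li}}(\theta_{li}).\tag{5}$$
Equation (3) on rows $l$ and $l+1$ also gives
$$\theta_{l,i+1}-\theta_{li}=\delta(s_{il}-s_{i,l+1})+O(\theta_{il}^2+\theta_{i,l+1}^2).\tag{6}$$
The right side of (6) is $O(\delta)$, so $E_{il}=O(q^{7/2}\delta^2)$. The sum in (5) is then $O(q^{15/2}\delta^2)=o(\delta)$, which is the estimate in b).

On a long row, $\theta_{ij}$ is therefore $O(\delta)$, except for $m$ values of $i$ where it is $O(q^2\delta)$. Summing once more,
$$e=O(q^6\delta^2)\quad\text{on long rows}.\tag{7}$$

**Exact identities.** Each cell between the two rows of a band is nearly square and has equal opposite sides, so it is a parallelogram. The two rows are thus translates, and by (4) the translation is vertical. The same argument applies between rows $K-2$ and $K-1$ up to column $I$. This completes a) and b), and shows that row $K-1$ ends on the right wall.

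By (3), $u_{nK}\le0$. A right row starts at abscissa $\delta+o(\delta)>0$. A row of an odd band $r$ ends at abscissa $\ell-\delta\lambda_r(n)+o(\delta)<\ell$. Hence all points lie in the square.

**Second order.** Let $i=I+1+t$. The error in (6) is now $O(\delta^2)$.

If $l$ is not an interface of an active band, then $s_{l,i+1}=s_{li}$ and $E_{il}=O(q^{7/2}\delta^3)$.

If $l$ is an interface of an active band $r$, put $c=c_r(t)$. By (6) and (7),
$$|\theta_{li}|=c\delta+O(q^6\delta^2),\qquad|\theta_{l,i+1}|-|\theta_{li}|=\delta+O(\delta^2).$$
It follows that
$$E_{il}=\tfrac12(2c+1)\delta^2+O\big((q^6+c^2)\delta^3\big).$$

Over the active bands, $\sum(2c+1)=g_t$ and $\sum c^2=O(q^{7/2}g_t)=O(q^{19/2})$. The errors in (5) therefore add up to $O(q^{10}\delta^3)=O(\delta^2)$. Each active band has two interfaces, and $D_{ij}=0$ on even bands. This proves c). ∎

## 7. Control of the forces

We use the criterion of Roth and Whiteley [12]: we find an equilibrium of positive contact forces, and then exclude motions which preserve all contacts.

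Let $\sigma_{ij}=\theta_{ij}(1+O(\delta))$ be the slope of the edge $[i,j]$. Set $\sigma_{ij}=0$ when there is no such edge. The curvature of the free surface is
$$\kappa_i=\sigma_{iK}-\sigma_{i-1,K}\qquad(K<i\le n).$$
By Lemmas 3 and 4,
$$\begin{aligned}
&\kappa_i\ge\delta/2\quad(i\le I+1), &&\sum_{i\le I+1}\kappa_i=O(q^2\delta),\\
&\kappa_i\ge q\delta^2/2\quad(i>I+1), &&\sum_{i>I+1}\kappa_i=O(q^6\delta^2).
\end{aligned}\tag{8}$$

Let the edge $[i,j]$ exert the force $H_{ij}(1,\sigma_{ij})$ on its right end and the opposite force on its left end. Vertical edges carry the mirror images of these forces. Horizontal equilibrium at $(i,j)$ reads
$$H_{i-1,j}-H_{ij}=Z_{ij},\qquad Z_{ij}=H_{ji}\sigma_{ji}-H_{j-1,i}\sigma_{j-1,i}.\tag{9}$$
Vertical equilibrium follows by symmetry.

At the ends of a row, the missing value of $H$ in (9) stands for the inward reaction of a wall. We prescribe one reaction on each row:

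- $1$ at the right end of each row of the top band;
- $0$ at the right end of every other left row;
- $0$ at the left end of every right row.

The other reaction is then determined by (9). By (4), it acts at a point which does touch the wall.

**Lemma 5.** These equations have a solution with $H_{00}=0$, in which all other edge forces and all unprescribed reactions are positive.

*Proof.* Given edge values $H$, compute $Z$, and sum (9) along each row from its prescribed end. This defines an affine map $H\mapsto H'$. Let $\mathcal C$ be the nonempty compact convex set given by the following conditions.

1. On the top band, $|H_{ij}-1|\le1/10$, and $|H_{ij}-H_{i-1,j}|\le\kappa_i$ for $K<i<n$.
2. On the other long rows, $0\le H_{ij}\le5\delta$. On odd bands, also $H_{ij}\le\delta^2$ for $i>I$.
3. On a short row $j$, $\kappa_j/2\le H_{ij}\le3\kappa_j$.

We show that $H\in\mathcal C$ implies $H'\in\mathcal C$.

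**Long rows.** Let $j<K$. By Lemma 4 a), at most one of the two terms of $Z_{ij}$ is nonzero. Moreover $Z_{ij}\ge0$ on odd bands, and $Z_{ij}\le0$ on even bands. Using (8),
$$\sum_{i\le K}|Z_{ij}|\le(4.4+o(1))\delta,\qquad
\sum_{K<i\le I+1}|Z_{ij}|=O(q^{11/2}\delta^2)=o(\delta),$$
$$\sum_{i>I+1}|Z_{ij}|=O(q^{19/2}\delta^3)=o(\delta^2).$$
Together with the signs, these bounds give condition 2.

On row $K$ we have $Z_{iK}=0$ for $i>K$, and $\sum_i|Z_{iK}|=O(q^2\delta)$. On row $K-1$ we have $Z_{i,K-1}=o(\kappa_i)$ for $i>K$. Condition 1 follows.

**Short rows.** For $j>K$ and $-1\le i<K$,
$$H'_{ij}=\sum_{l=i+1}^KZ_{lj}.$$
For $l=K-1$ or $l=K$, condition 1 gives
$$Z_{lj}=H_{j-1,l}\,\kappa_j+(H_{jl}-H_{j-1,l})\sigma_{jl}\in[0.8\,\kappa_j,\ 1.2\,\kappa_j].$$

The terms with $l\le K-2$ are negligible. If $j\le I+1$, their absolute values add up to
$$O(q^4\cdot\delta\cdot q^2\delta)=o(\delta).$$
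If $j>I+1$, the even bands contribute $O(q^4\cdot\delta\cdot q^6\delta^2)=O(\delta^2)$, by Lemma 4 c). The odd bands contribute $O(q^4\cdot\delta^2\cdot\delta)$. In both cases the total is $o(\kappa_j)$, by (8).

This proves condition 3. The case $i=-1$ shows that the wall reaction is positive.

**Positivity.** By Brouwer's theorem, there is a fixed point $H\in\mathcal C$. Positivity is already known on the top band and on the short rows.

On an odd band we have $Z_{nj}>0$. So all its edge forces and its left reactions are positive.

On a right row, $H_{ij}=-\sum_{i'\le i}Z_{i'j}$. At the origin this reads $H_{00}=-H_{00}\sigma_{00}$, so $H_{00}=0$. Next, $Z_{10}=H_{01}\sigma_{01}<0$, so $H_{i0}>0$ for $1\le i\le n$.

For any other right row $j$, let $l\in\{j-1,j\}$ be even. Then $2\le l\le K-4$, and
$$-Z_{0j}=H_{l0}|\sigma_{l0}|>0 .$$
Hence $H_{ij}>0$ for $0\le i\le n$. ∎

### End of the proof of the Proposition

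The two edges at $(0,0)$ carry no force, so the equilibrium persists on $G$.

Let $v=(\xi,\eta)$ be admissible on $G$. Take the scalar product of $v$ with the equilibrium equation at each vertex, and sum. The result is a vanishing sum of nonnegative terms, one for each edge and each nonzero wall reaction. By Lemma 5, every edge inequality is therefore an equality. For the same reason, $\xi$ vanishes at one end of every row, and $\eta$ at one end of every column.

The two deleted edges are not parallel, so we can define $v$ at $(0,0)$ to give equality on them too. Along every row of $\Gamma$ we then have
$$\xi_{i+1,j}-\xi_{ij}=-\sigma_{ij}(\eta_{i+1,j}-\eta_{ij}).$$
Hence
$$\|\xi\|_\infty\le2n\max|\sigma_{ij}|\,\|\eta\|_\infty=O(q^{17/2}\delta)\,\|\eta\|_\infty=o(1)\,\|\eta\|_\infty .$$
The columns give the same inequality with $\xi$ and $\eta$ exchanged. Thus $v=0$, and the framework is blocked.

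The remaining assertions follow from Lemma 4, since $u=O(q^4\delta)$. ∎

## References

1. Y. Baryshnikov, P. Bubenik, M. Kahle, *Min-type Morse theory for configuration spaces of hard spheres*, Int. Math. Res. Not. (2014); arXiv:1108.3061.
2. K. Böröczky, *Über stabile Kreis- und Kugelsysteme*, Ann. Univ. Sci. Budapest. Eötvös Sect. Math. 7 (1964), 79–82.
3. R. Connelly, *Rigidity of packings*, European J. Combin. 29 (2008), 1862–1871.
4. R. C. Dennis, E. I. Corwin, *Dionysian hard sphere packings are mechanically stable at vanishingly low densities*, arXiv:2006.11415.
5. P. Diaconis, *The Markov chain Monte Carlo revolution*, Bull. Amer. Math. Soc. 46 (2009), 179–205.
6. P. Diaconis, G. Lebeau, L. Michel, *Geometric analysis for the Metropolis algorithm on Lipschitz domains*, Invent. Math. 185 (2011), 239–281.
7. Y. Han, Y. Shokef, A. M. Alsayed, P. Yunker, T. C. Lubensky, A. G. Yodh, *Geometric frustration in buckled colloidal monolayers*, Nature 456 (2008), 898–903.
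8. T. Helmuth, W. Perkins, S. Petti, *Correlation decay for hard spheres via Markov chains*, arXiv:2001.05323.
9. P. Höllmer, N. Noirault, B. Li, A. C. Maggs, W. Krauth, *Sparse hard-disk packings and local Markov chains*, arXiv:2109.13343.
10. M. Kahle, *Sparse locally-jammed disk packings*, Ann. Comb. 16 (2012), 773–780; arXiv:0908.1830.
11. L. Michel, *Semiclassical analysis of Metropolis algorithm on bounded domain*, lecture slides (joint work with P. Diaconis and G. Lebeau).
12. B. Roth, W. Whiteley, *Tensegrity frameworks*, Trans. Amer. Math. Soc. 265 (1981), 419–446.
13. S. Torquato, F. H. Stillinger, *Multiplicity of generation, selection, and classification procedures for jammed hard-particle packings*, J. Phys. Chem. B 105 (2001), 11849–11853.
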